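\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\RM}[2]{\left\{\genfrac{}{}{0pt}{}{#1}{#2}\right\}}
\newcommand{\F}{\mathbb{F}_2}

\title{Recursive Decoding of Fixed-Rate Reed-Muller Codes\\
from $n^{0.72}$ Random Errors with Complexity $O(n\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the correction of random errors by long binary Reed-Muller codes of
length $n$, distance $d$, and fixed rate. The recursive decoder of Dumer and
Shabunov has complexity $O(n\log n)$ and threshold $(d\ln d)/2=n^{1/2+o(1)}$.
We give a deterministic recursive decoder with the same order of complexity
that corrects almost all error patterns of weight up to $n^{0.72}$. This
exponent relies on the recent bound $9/4$ for matrix multiplication; plain
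Gaussian elimination gives $0.68$. A second decoder, of complexity
$O(n^{1.83})$, multiplies the best threshold known in polynomial time by $3$
or by $3/2$, according to the parity of $\log_2 d$. It does not change the
exponent $0.811\ldots$ of that threshold.
\end{abstract}

\section{Introduction}

Let $\RM{m}{r}$ denote the binary Reed-Muller (RM) code of order $r$. It has
length $n=2^m$, dimension $k(m,r)=\sum_{i\le r}\binom{m}{i}$, and distance
$d=2^{m-r}$. Our main subject is codes of \emph{fixed rate}, for which
$k(m,r)/n\to R\in(0,1)$. Such codes have $r=m/2+O(\sqrt m)$ and
$d=n^{1/2+o(1)}$. We ask how many random errors they can correct with
complexity $O(n\log n)$. A decoder is said to attain the \emph{threshold}
$\delta$ if, for every $\epsilon>0$ and every weight $t\le(1-\epsilon)\delta$,
the fraction of uncorrected patterns of weight $t$ tends to zero as
$m\to\infty$.

\emph{Majority decoding} \cite{ree} attains the threshold $(d\ln d)/4$ at
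fixed rate \cite{kri}. The \emph{recursive algorithms} of \cite{lit,kab}
correct any pattern of fewer than $d/2$ errors in $O(n\log n)$ operations.
Dumer and Shabunov \cite[Theorem 4.4]{ds} (see also \cite{dum}) keep this
complexity and reach
\begin{equation}
\delta=(d\ln d)/2=n^{1/2+o(1)}. \label{old}
\end{equation}
To our knowledge, no decoder of complexity $n^{1+o(1)}$ has been shown to
improve the exponent $1/2$ in (\ref{old}).

\emph{Algebraic decoding} corrects more errors at a higher cost. Building on
\cite{asw}, Saptharishi, Shpilka, and Volk \cite{ssv} correct in
$\RM{m}{m-2s-2}$ every error pattern that $\RM{m}{m-s-1}$ corrects as an
erasure pattern. Kopparty and Potukuchi \cite{kp} do so from the syndrome
alone. Together with the erasure bound of Hassani, Kudekar, Mondelli, and
Urbanke \cite{hkmu}, this gives at fixed rate the threshold
\begin{equation}
\delta_0=k\left(m,\left\lfloor (m-r-2)/2\right\rfloor\right)
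=n^{H(1/4)+o(1)},\qquad H(1/4)=0.8112\ldots, \label{alg}
\end{equation}
where $H$ is the binary entropy. We know of no higher threshold proved in
polynomial time. These algorithms work with matrices of order $\delta_0$,
which have more than $n^{1.62}$ entries.

Finally, \emph{maximum-likelihood decoding} of RM codes achieves capacity
\cite{rp,as,pfi}, but no efficient implementation is known. Capacity is
achieved in quasilinear time by tensor products of RM codes \cite{ass}, which
are a different family.

We design a deterministic recursive algorithm $\Gamma^m_r$ of complexity
$O(n\log n)$ that replaces (\ref{old}) by
\[
\delta=n^{0.72}=d^{1.44+o(1)}
\]
at every fixed rate (Theorem \ref{main}). Here we use the bound $9/4$ on the
exponent of matrix multiplication \cite{oai,abz}. With Gaussian elimination
the same algorithm attains $n^{0.68}$. Both figures come from a trade-off
between threshold and complexity, valid whenever $r/m$ has a limit in $(0,1)$
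(Theorem \ref{general}). We also show that at fixed rate, with complexity
$O(n^{1.83})$, the threshold (\ref{alg}) can be raised to $3\delta_0$ for odd
$m-r$ and to $3\delta_0/2$ for even $m-r$ (Theorem \ref{poly}).

The algorithm $\Gamma^m_r$ reverses the order in which \cite{ds} treats the
two parts of a codeword $(\mathbf u,\mathbf u+\mathbf v)$: it finds
$\mathbf u$ first, so the noise never accumulates. The recursion stops at a
length that depends on the order reached, and the end nodes are decoded
algebraically. The point of the analysis is that costly end nodes are rare.

Several ingredients are borrowed. Didier and Tillich \cite{dt} process the two
halves in the same order when computing algebraic immunity, which is an
erasure-type problem. The decoder of \cite{ssv} is applied to short component
codes in \cite{ass}. Our Lemma \ref{end} is a version of the decoders of
\cite{ssv,kp}, and Lemma \ref{indep} follows Pfister's use \cite{pfi} of
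Finner's inequality. We prove both lemmas in the form that we need.

Section 2 describes the decomposition and fixes notation. The algorithm is
defined in Section 3 and analyzed in Section 4. Section 5 treats other orders
and improves (\ref{alg}). Numerical values are collected in Section 6.

\section{Recursive structure}

The code $\RM{g}{h}$ consists of the polynomials of degree at most $h$,
evaluated on $\F^g$. It is the zero code if $h<0$. Separating one variable
gives the \emph{Plotkin construction}: each codeword equals
$(\mathbf u,\mathbf u+\mathbf v)$ with $\mathbf u\in\RM{g-1}{h}$ and
$\mathbf v\in\RM{g-1}{h-1}$.

Repeated splitting produces a binary tree whose nodes are labeled by pairs
$(g,h)$, with root $(m,r)$. To each node we assign a \emph{subblock} of $2^g$
positions, identified with $\F^g$. The root has all $n$ positions. The
$\mathbf u$-child takes the first half of its parent's subblock, and the
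$\mathbf v$-child takes the second half. Wherever the splitting is stopped, the
leaves have disjoint subblocks. A path to a node labeled $(g,r-w)$ has $m-g$
steps, of which $w$ lead to $\mathbf v$-children. Hence for every $z>0$ the
number of such nodes is at most
\begin{equation}
\binom{m-g}{w}\le(1+z)^{m-g}z^{-w}. \label{paths}
\end{equation}

We need a few estimates of code dimensions. A set of size at most $s$ is the
union of a set of size at most $j$ and a set of size at most $s-j$. Also, a set
is determined by its intersections with the first $j$ and the last $g-j$
coordinates. Thus for $0\le j\le s\le g$,
\begin{equation}
k(g,s)\le k(g,j)\,k(g,s-j)\le k(g,j)\,2^j\,k(g-j,s-j). \label{dim}
\end{equation}
For $0\le s\le g/2$ we have the standard bounds
\begin{equation}
2^{gH(s/g)}/(g+1)\le k(g,s)\le 2^{gH(s/g)}. \label{ent}
\end{equation}

An error pattern is a set $E$ of positions, with indicator $\mathbf 1_E$. For
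$x\in\F^g$, let $\varphi_s(x)$ be the column of the $k(g,s)$ monomials
$x^S=\prod_{i\in S}x_i$ with $|S|\le s$. Call $E\subseteq\F^g$
\emph{$s$-independent} if the columns $\varphi_s(x)$, $x\in E$, are linearly
independent. Equivalently, every binary function on $E$ extends to a polynomial
of degree at most $s$. This property passes to subsets and to translates. The
\emph{closure} $Z(E)$ is the set of all $x$ such that $\varphi_s(x)$ lies in
the span of $\varphi_s(E)$. Equivalently, it is the set of common zeros of the
polynomials of degree at most $s$ that vanish on $E$.

A \emph{random set of density $p$} contains each position independently with
probability $p$. Let $\mathcal G$ be a family of patterns that is closed under
taking subsets, and let $\phi(t)$ be the fraction of patterns of weight $t$
outside $\mathcal G$. Then $\phi$ is nondecreasing. A random set $E$ of density
$p$ has at least $\lfloor pn\rfloor$ elements with probability at least $1/2$.
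Therefore
\begin{equation}
\phi(t)\le 2\Pr\{E\notin\mathcal G\}\qquad\text{for all } t\le pn.
\label{weight}
\end{equation}

\section{New decoding techniques}

Let the received block be
$(\mathbf y',\mathbf y'')=(\mathbf u+\mathbf e',\mathbf u+\mathbf v+\mathbf e'')$.
The decoders of \cite{ds} begin by estimating $\mathbf v$ from both halves,
which nearly doubles a small error probability. We proceed in the opposite
order.

\textbf{Step 1.} Decode $\mathbf y'$ alone in the code $\RM{g-1}{h}$, and call
the result $\widehat{\mathbf u}$.

\textbf{Step 2.} Decode $\mathbf y''+\widehat{\mathbf u}$ in the code
$\RM{g-1}{h-1}$. If Step 1 was correct, this block equals
$\mathbf v+\mathbf e''$.

Both steps see the original channel. However, Step 1 uses a weaker code than
its parent, so the splitting has to be stopped in time.

\textbf{Stopping rule.} Suppose that $r/m\to\rho\in(0,1)$. For
$0\le\eta\le\xi$ and $\xi>0$, put
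\[
G(\xi,\eta)=\xi\left(1-H\left(\frac{\xi-\eta}{2\xi}\right)\right).
\]
The algorithm depends on two constants $\lambda$ and $\mu$ such that
\begin{equation}
0<\lambda<\rho<\mu\le1,\qquad G(\mu,\rho)<\lambda. \label{par}
\end{equation}
It is designed for error probabilities just below $n^{-\lambda}$, and its first
end node has length about $n^\mu$. Set
\[
\beta=\frac{\mu-\lambda}{\rho-\lambda}>1,\qquad
\nu=\min\{\mu,5\lambda/4\}>\lambda,
\]
and define the set of integer pairs
\[
\mathcal A=\bigl\{(g,h):\ 0\le h\le r,\quad
\max\{\nu m,\ \mu m-\beta(r-h)\}\le g\le m\bigr\}.
\]
A node $(g,h)$ with $h\ge0$ is split if $(g-1,h)\in\mathcal A$. Otherwise it is
an \emph{end node}. The root lies in $\mathcal A$. If $(g-1,h)\in\mathcal A$
and $h\ge1$, then also $(g-1,h-1)\in\mathcal A$. Hence every end node lies in
$\mathcal A$. We define
\begin{equation}
s(g)=\min\{s:\ k(g,s)\ge 2^g n^{-\lambda}\}. \label{sg}
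\end{equation}
The set $\mathcal A$ and the degrees $s(g)$ do not depend on the received block
and are tabulated in advance.

\textbf{End nodes.} Complexity is counted in operations on bits and on
addresses of $O(\log n)$ bits. Let $\omega\in(2,3]$ be any number such that
binary matrices of order $N$ can be multiplied in $O(N^\omega)$ operations.
Inverses, row bases, and kernel bases then have the same cost \cite{imh}. The
exponent of matrix multiplication is at most $9/4$ over every field
\cite[Theorem 1.1]{abz}, so $\omega=2.251$ is allowed. The classical bound of
\cite{cw} allows $\omega=2.376$, and Gaussian elimination corresponds to
$\omega=3$.

\begin{lemma}\label{end}
Let $h,s\ge0$ and $2s+2\le g-h$. There is a deterministic procedure $\Lambda_s$
of complexity $O(g2^g+g^2k(g,s)^\omega)$ that recovers
$\mathbf c\in\RM{g}{h}$ from $\mathbf y=\mathbf c+\mathbf 1_E$ whenever $E$ is
$s$-independent.
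\end{lemma}

\begin{proof}
The fast M\"obius transform gives all the sums
$\sigma_S=\sum_x\mathbf y(x)x^S$ in $O(g2^g)$ operations. A polynomial of
degree less than $g$ sums to zero over $\F^g$. Hence
$\sigma_S=\sum_{x\in E}x^S$ for $|S|\le g-h-1$, and in particular for
$|S|\le2s+1$. Let $V$ be the matrix with columns $\varphi_s(x)$, $x\in E$, and
let $D_i=\operatorname{diag}(x_i)_{x\in E}$. The decoder can thus form the
matrices
\[
M=(\sigma_{S\cup T})=VV^{\mathsf T},\qquad
M_i=(\sigma_{S\cup T\cup\{i\}})=VD_iV^{\mathsf T},\quad i=1,\dots,g,
\]
where $|S|,|T|\le s$.

Since $V^{\mathsf T}$ has independent rows, the rows of $M$ satisfy the same
linear relations as the rows of $V$. Find the index set $I$ of a row basis of
$M$. Then $|I|=|E|$, and we are done if $I$ is empty. Otherwise the rows of $V$
indexed by $I$ form an invertible matrix $W$. Using the submatrices on
$I\times I$, compute
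\[
X_i=(M_i)_{II}(M_{II})^{-1}=WD_iW^{\mathsf T}(WW^{\mathsf T})^{-1}=WD_iW^{-1}.
\]

For a prefix $a\in\F^i$, let $U_a$ be the space of vectors $u$ with
$X_lu=a_lu$ for all $l\le i$. It is spanned by the columns of $W$ whose points
$x\in E$ begin with $a$. For $i=0,1,\dots,g$ in turn, we list the prefixes with
$U_a\ne0$. With each of them we keep the matrices of $X_{i+1},\dots,X_g$
restricted to $U_a$, in some basis of $U_a$. Passing from $a$ to its two
extensions takes two kernel computations and at most $g$ changes of basis, or
$O(g(\dim U_a)^\omega)$ operations. For each $i$ the dimensions add up to
$|E|\le k(g,s)$, so the total is $O(g^2k(g,s)^\omega)$. The list for $i=g$ is
$E$, and we output $\mathbf y+\mathbf 1_E$.

On other inputs the procedure outputs zero as soon as a step is impossible or
the stated number of operations is exceeded.
\end{proof}

The complete decoder is as follows.
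\[
\boxed{\begin{array}{l}
\text{Algorithm }\Gamma^g_h(\mathbf y).\\[2pt]
\text{1. If }h<0,\text{ return the zero word.}\\
\text{2. Else, if }(g-1,h)\notin\mathcal A,\text{ return }
\Lambda_{s(g)}(\mathbf y).\\
\text{3. Else find }\widehat{\mathbf u}=\Gamma^{g-1}_h(\mathbf y'),
\text{ then }\widehat{\mathbf v}=
\Gamma^{g-1}_{h-1}(\mathbf y''+\widehat{\mathbf u}),\\
\quad\ \text{and return }
(\widehat{\mathbf u},\widehat{\mathbf u}+\widehat{\mathbf v}).
\end{array}}
\]

\section{Analysis of algorithm $\Gamma^m_r$}

We have to show that the end nodes have enough parity checks, that their error
patterns are independent, and that their total cost is small. We take these
questions in order.

\begin{lemma}\label{region}
Assume (\ref{par}). For all sufficiently large $m$, every
$(g,h)\in\mathcal A$ satisfies
\[
2s(g)+2\le g-h,\qquad k(g,s(g))\le(m+1)2^gn^{-\lambda}.
\]
\end{lemma}

\begin{proof}
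We have $G(\xi,\eta)=\xi f(\eta/\xi)$, where $f(u)=1-H((1-u)/2)$ is convex and
increasing on $[0,1]$, with $f(0)=0$ and $f(1)=1$. So $G$ is convex and
nondecreasing in $\eta$. It is nonincreasing in $\xi$ because $f(u)/u$ is
nondecreasing. Consider the segment from $(\lambda,\lambda)$ to $(\mu,\rho)$.
Since $G(\lambda,\lambda)=\lambda>G(\mu,\rho)$, all of its points except
$(\lambda,\lambda)$ satisfy $\eta<\xi$ and $G<\lambda$.

The same two inequalities hold on the compact set
\[
P=\bigl\{(\xi,\eta):\ 0\le\eta\le\rho,\quad
\max\{\nu,\ \mu-\beta(\rho-\eta)\}\le\xi\le1\bigr\}.
\]
Indeed, given $(\xi,\eta)\in P$, take the point $(\xi',\eta')$ of the segment
with $\xi'=\min\{\xi,\mu\}>\lambda$. Then $\xi\ge\xi'$ and $\eta\le\eta'$, and
monotonicity applies. By compactness, there is $\tau>0$ such that
$\xi-\eta\ge\tau$ and $G\le\lambda-\tau$ at all points with $\eta\ge0$ within
distance $\tau$ of $P$.

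Now let $(g,h)\in\mathcal A$ and $s^*=\lfloor(g-h-2)/2\rfloor$. The point
$(g/m,h/m)$ is within $|r/m-\rho|$ of $P$, and $g-2s^*\in\{h+2,h+3\}$. So for
large $m$ the last bounds hold at $(\xi,\eta)=(g/m,(g-2s^*)/m)$, uniformly on
$\mathcal A$. Then $s^*>0$, and (\ref{ent}) gives
\[
k(g,s^*)\ge\frac{2^gn^{-G(\xi,\eta)}}{m+1}
\ge\frac{2^gn^{-\lambda+\tau}}{m+1}\ge2^gn^{-\lambda}.
\]
Thus $s(g)\le s^*$, which is the first claim. Since $g\ge\nu m>\lambda m$, we
have $s(g)\ge1$. The second claim now follows from
$k(g,s)\le(g+1)k(g,s-1)$ and the minimality in (\ref{sg}).
\end{proof}

The next lemma uses Finner's inequality \cite{fin} in the following form (see
also \cite[Corollary 2.5]{pfi}). Let each of the events $A_1,\dots,A_N$ be
determined by a subset of a family of independent random variables, and let
each variable belong to at most $L$ of these subsets. Then
$\Pr\{\bigcap_iA_i\}\le\prod_i\Pr\{A_i\}^{1/L}$.

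\begin{lemma}\label{indep}
Let $0\le j\le s<g$. A random set $E\subseteq\F^g$ of density $p$ fails to be
$s$-independent with probability at most
\[
2^gq^{2^j},\qquad\text{where } q=p\,2^g\,k(g,j)/k(g,s).
\]
\end{lemma}

\begin{proof}
Let $b(g,s)=\Pr\{x\in Z(E\setminus\{x\})\}$. By translation invariance this
does not depend on $x$. If $E$ is dependent, the event occurs for some $x$. So
it suffices to prove $b(g,s)\le q^{2^j}$.

The monomials are linearly independent functions, so there is an
$s$-independent set $J$ of size $k(g,s)$. Every translate of $J$ is
$s$-independent and therefore meets $Z(E)$ in at most $|E|$ points. Averaging
over translates gives $|Z(E)|\,k(g,s)/2^g\le|E|$. Taking expectations, we get
\begin{equation}
b(g,s)\le 2^{-g}\,\mathbb E|Z(E)|\le p\,2^g/k(g,s). \label{base}
\end{equation}

Next let $g\ge2$ and $s\ge1$. For a nonzero linear form $\ell$, let $A_\ell$ be
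the event that every polynomial of degree at most $s-1$ vanishing on
$(E\cap\ker\ell)\setminus\{0\}$ also vanishes at $0$. Its probability is
$b(g-1,s-1)$. If a polynomial $a$ violates $A_\ell$, then $(1+\ell)a$ has
degree at most $s$, vanishes on $E\setminus\{0\}$, and equals $1$ at $0$. Hence
$0\in Z(E\setminus\{0\})$ implies all $2^g-1$ events $A_\ell$. Each nonzero
point lies in $2^{g-1}-1$ of the hyperplanes $\ker\ell$, which is less than half
of them. Finner's inequality gives
\[
b(g,s)\le b(g-1,s-1)^2.
\]
Apply this $j$ times. It remains to note that $b(g-j,s-j)\le q$ by
(\ref{base}) and (\ref{dim}).
\end{proof}

We can now prove the general trade-off.

\begin{theo}\label{general}
Consider RM codes with $m\to\infty$ and $r/m\to\rho\in(0,1)$. Let $\lambda$ and
$\mu$ satisfy (\ref{par}), and let $z\in(0,1]$ satisfy
\begin{equation}
\beta\bigl(\omega-\log_2(1+z)\bigr)\ge\log_2(1/z). \label{zcond}
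\end{equation}
Put
\begin{equation}
\kappa=\omega(\mu-\lambda)+(1-\mu)\log_2(1+z). \label{kappa}
\end{equation}

{\rm(a)} Algorithm $\Gamma^m_r$ has worst-case complexity
$O(n\log n+n^\kappa\log^6n)$.

{\rm(b)} For every $\alpha<1-\lambda$ there is $c>0$ such that the following
holds for large $m$ and any transmitted codeword. On a binary symmetric channel
with crossover probability $p\le n^{\alpha-1}$, the algorithm fails with
probability at most $2^{-n^c}$. For each $t\le n^\alpha$, it fails on at most a
fraction $2^{-n^c}$ of the error patterns of weight $t$.
\end{theo}

\begin{proof}
By Lemma \ref{region}, Lemma \ref{end} applies at every end node once $m$ is
large.

(a) Splitting costs $O(n)$ on each level of the tree. The end nodes have
disjoint subblocks, so their terms $g2^g$ in Lemma \ref{end} add up to at most
$nm$. By Lemma \ref{region}, the remaining cost is $O(m^5\Sigma)$, where
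\[
\Sigma=\sum_{\text{end nodes}}(2^gn^{-\lambda})^\omega .
\]
An end node $(g,r-w)$ has $g<\nu m+1$ or $g<\mu m-\beta w+1$.

In the first case its term is at most $8n^{3(\nu-\lambda)}\le8n^{3\lambda/4}$.
Every end node has length at least $n^\lambda$, so there are at most
$n^{1-\lambda}$ of them. The first case thus contributes $O(n^{1-\lambda/4})$
to $\Sigma$.

For the second case, put $\theta=2^\omega/(1+z)$. Then $2\le\theta\le8$, and
(\ref{zcond}) says that $z\theta^\beta\ge1$. By (\ref{paths}), the nodes with a
given $w$ contribute at most
\begin{align*}
(1+z)^mn^{-\omega\lambda}z^{-w}\sum_{g<\mu m-\beta w+1}\theta^g
&\le16\,(1+z)^mn^{-\omega\lambda}\theta^{\mu m}(z\theta^\beta)^{-w}\\
&=16\,n^\kappa(z\theta^\beta)^{-w}\le16\,n^\kappa .
\end{align*}
There are at most $m+1$ values of $w$. Hence
$\Sigma=O(n^{1-\lambda/4}+mn^\kappa)$, which proves (a).

(b) Call a pattern $E$ \emph{good} if, for every end node $(g,h)$, its
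intersection with the subblock of that node is $s(g)$-independent. Let $E$ be
good. We claim that a node returns the right codeword whenever its input is
that codeword plus the restriction of $\mathbf 1_E$ to its subblock. For $h<0$
the codeword is zero. For an end node the claim is Lemma \ref{end}. For a split
node, induction gives $\widehat{\mathbf u}=\mathbf u$. The second child then
receives $\mathbf v+\mathbf e''$, and induction gives
$\widehat{\mathbf v}=\mathbf v$. So all good patterns are corrected.

Choose $\gamma\in(0,1/2)$ with
$H(\gamma)<\min\{1-\lambda-\alpha,\ \nu-\lambda\}$, and let
$j=\lfloor\gamma m\rfloor$. At every end node, (\ref{ent}) and (\ref{sg}) give
\[
k(g,j)\le k(m,j)\le n^{H(\gamma)}<n^{\nu-\lambda}\le k(g,s(g)).
\]
Thus $j<s(g)<g$, and Lemma \ref{indep} applies with
$q\le n^{\alpha-1+\lambda+H(\gamma)}\le1/2$ for large $m$. The subblocks are
fixed in advance and have total length at most $n$. So $E$ fails to be good
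with probability at most $n2^{-2^j}$. Subsets of good patterns are good, and
(\ref{weight}) gives twice this bound for each weight $t\le n^\alpha$. Both
claims follow with $c=\gamma/2$.
\end{proof}

Specializing to $\rho=1/2$, we obtain our main result.

\begin{theo}\label{main}
Consider RM codes with $m\to\infty$ and fixed rate $R\in(0,1)$. With
$\omega=2.251$, $\mu=5/7$, and $\lambda=0.2797$, algorithm $\Gamma^m_r$

$\bullet$ has worst-case complexity $O(n\log n)$;

$\bullet$ corrects all but a fraction $2^{-n^c}$ of the error patterns of each
weight $t\le n^{0.72}$, for some $c>0$ and all large $m$.
\end{theo}

\begin{proof}
Here $\rho=1/2$ and $(\mu-\rho)/2\mu=0.15$. Since $H(0.15)>0.60983$, we have
$G(\mu,\rho)<0.2787<\lambda$, so (\ref{par}) holds. Also, $\beta>1.97$. Take
$z=0.052$. Then $\log_2(1+z)<0.07314$ and
\[
\log_2(1/z)<4.27<1.97\cdot2.177,
\]
so (\ref{zcond}) holds. Finally,
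\[
\kappa<2.251\cdot0.43459+\tfrac27\cdot0.07314<0.9992 .
\]
Apply Theorem \ref{general} with $\alpha=0.72<1-\lambda$.
\end{proof}

\section{Improvements}

\subparagraph{1. Other orders}
A gain in the exponent is not confined to fixed rate. Let $\rho\in(0,1)$ be
arbitrary. For $\mu>\rho$ we have $G(\mu,\rho)<\rho$, because $f(u)<u$ on
$(0,1)$. Choose any $\lambda$ between these two numbers, and take $z=1$, which
always satisfies (\ref{zcond}). As $\mu$ decreases to $\rho$, we get
$\lambda\to\rho$ and $\kappa\to1-\rho<1$. So for some $\alpha>1-\rho$,
algorithm $\Gamma^m_r$ attains the threshold $n^\alpha$ with complexity
$O(n\log n)$. By comparison, $d\ln d=n^{1-\rho+o(1)}$.

\subparagraph{2. Exceeding the algebraic threshold}
We return to fixed rate and allow a higher complexity. Lemma \ref{end} uses
parity checks of degree $2s+1$. Those of degree $2s$ already determine the
closure of an $s$-independent pattern. This fact appears in \cite{asw} and is
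an instance of the error-locating pairs of \cite{dk}. We show that the closure
has so few extra points that bounded-distance decoding removes them. The degree
saved is then spent either on a larger $s$ or on one splitting step.

Given the code $\RM{g}{h}$, call $E$ \emph{$s$-regular} if it is
$s$-independent and $|Z(E)\setminus E|<2^{g-h-1}$. If $E$ is $s$-independent
and $E'\subseteq E$, then $Z(E')\cap E=E'$, so
$Z(E')\setminus E'\subseteq Z(E)\setminus E$. Hence regularity passes to
subsets.

\begin{lemma}\label{even}
Let $h,s\ge0$ and $2s+1\le g-h$. If $E$ is $s$-regular, then
$\mathbf c\in\RM{g}{h}$ can be recovered from
$\mathbf y=\mathbf c+\mathbf 1_E$ deterministically in
$O(k(g,s)^\omega+k(g,s)\,g2^g)$ operations.
\end{lemma}

\begin{proof}
Form $M=VV^{\mathsf T}$ as in Lemma \ref{end}; this needs only the sums
$\sigma_S$ with $|S|\le2s$. Since $V$ has independent columns,
$\ker M=\ker V^{\mathsf T}$. This is the space of polynomials of degree at most
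$s$ that vanish on $E$. Find a basis of it, and evaluate each basis polynomial
on $\F^g$ by the fast M\"obius transform. The common zeros form $Z(E)$. The
block $\mathbf y+\mathbf 1_{Z(E)}$ differs from $\mathbf c$ exactly on
$Z(E)\setminus E$, whose size is less than half the code distance. The
bounded-distance decoder of \cite{lit,kab} finishes in $O(g2^g)$ operations.
\end{proof}

Lemma \ref{indep} is too coarse to control constant factors, so we use
\cite[Corollary 3.2]{hkmu}. With exponent $1/3$, that result states the
following. An RM code of length $N$ and rate $R'$, used on the erasure channel
with erasure probability $\max\{0,1-R'-N^{-1/3}\}$, has block error probability
tending to zero as $N\to\infty$, uniformly over all orders.

\begin{theo}\label{poly}
Consider RM codes with $m\to\infty$ and fixed rate $R\in(0,1)$, and let
$\delta_0$ be given by (\ref{alg}). With $\omega=2.251$, there is a
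deterministic decoder of complexity $O(n^{1.83})$ that attains

$\bullet$ the threshold $3\delta_0$ if $m-r$ is odd;

$\bullet$ the threshold $3\delta_0/2$ if $m-r$ is even.
\end{theo}

\begin{proof}
Choose $g\in\{m,m-1\}$ so that $g-r$ is odd, and put $s=(g-r-1)/2$. If $g=m$,
apply Lemma \ref{even} to the received block. If $g=m-1$, apply it to each
half; both halves of a codeword lie in $\RM{m-1}{r}$. Since $s/g\to1/4$, we
have $k(g,s)=n^{H(1/4)+o(1)}$. The complexity bound follows, because
$2.251\,H(1/4)$ and $1+H(1/4)$ are both less than $1.83$.

Put $p_0=k(g,s)/2^g$, so that $p_0>n^{-0.19}$ for large $m$. Fix
$\epsilon\in(0,1)$. Let $E,E'\subseteq\F^g$ be independent random sets of
densities $(1-\epsilon)p_0$ and $p'=\epsilon p_0/2$. Their union is a random
set of density at most $(1-\epsilon/2)p_0$, which is less than $p_0-2^{-g/3}$
for large $m$. The columns $\varphi_s(x)$ form a parity-check matrix of the
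code $\RM{g}{g-s-1}$. This code has rate $1-p_0$, and its correctable erasure
patterns are exactly the $s$-independent sets. By the quoted result,
$E\cup E'$, and hence $E$, is $s$-independent with probability $1-o(1)$.

Given any $E$ with $|Z(E)\setminus E|\ge1/p'$, the set $E'$ meets
$Z(E)\setminus E$ with probability at least $1-1/e$. In that case $E\cup E'$ is
dependent. Therefore, with probability $1-o(1)$,
\[
|Z(E)\setminus E|<1/p'<2n^{0.19}/\epsilon<2^{g-r-1},
\]
where we used $2^{g-r-1}=n^{1/2+o(1)}$. Thus $E$ is $s$-regular with
probability $1-o(1)$. There are at most two blocks, and regularity passes to
subsets. So (\ref{weight}) shows that the decoder attains the threshold $np_0$.

It remains to compare $np_0$ with $\delta_0$. Since
$\binom{g}{i-1}/\binom{g}{i}=i/(g-i+1)$ and $s/g\to1/4$, we have
$k(g,s-1)/k(g,s)\to1/3$. For odd $m-r$, we have $\delta_0=k(m,s-1)$ and
$np_0=k(m,s)\sim3\delta_0$. For even $m-r$,
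\[
\delta_0=k(m,s)=k(g,s)+k(g,s-1)\sim\tfrac43k(g,s),
\]
and $np_0=2k(g,s)\sim3\delta_0/2$.
\end{proof}

\section{Numerical results}

The table lists instances of Theorem \ref{general} for fixed rate. Every row
satisfies (\ref{par}) and (\ref{zcond}). This can be checked from the columns
for $G$ and $\beta$, the logarithms in the proof of Theorem \ref{main}, and the
bounds $\log_21.03<0.04265$ and $\log_2(1/0.03)<5.06$.

\begin{center}\small
\begin{tabular}{llll|lll|ll}
$\omega$&$\mu$&$\lambda$&$z$&$G(\mu,\frac12)<$&$\beta>$&$\kappa<$
&Threshold&Complexity\\ \hline
3&0.645&0.319&0.03&0.3180&1.80&0.9932&$n^{0.68}$&$O(n\log n)$\\
2.376&0.7&0.289&0.052&0.2859&1.94&0.9985&$n^{0.71}$&$O(n\log n)$\\
2.251&5/7&0.2797&0.052&0.2787&1.97&0.9992&$n^{0.72}$&$O(n\log n)$\\
2.251&5/6&0.232&0.052&0.2318&2.24&1.366&$n^{0.767}$&$O(n^{1.37})$\\
2.251&1&0.1888&0.052&0.18873&2.60&1.827&$n^{0.811}$&$O(n^{1.83})$
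\end{tabular}
\end{center}

The first three rows show that most of the gain over (\ref{old}) does not
depend on fast matrix multiplication. In the last row the root is itself an end
node, and we recover the exponent in (\ref{alg}).

The effect of the recursion is visible in (\ref{kappa}). Decoding all
$n^{1-\mu}$ subblocks of length $n^\mu$ separately would multiply the cost of
one subblock by $n^{1-\mu}$, which is about $n^{0.286}$ in the third row.
Subtracting the parts already decoded lowers the orders and allows shorter end
nodes. This reduces the factor to less than $n^{0.021}$.

\section{Conclusion}

Long RM codes of fixed rate can be decoded from $n^{0.72}$ random errors with
the order of complexity that previously gave $n^{1/2+o(1)}$. With subquadratic
complexity, the algebraic threshold can be exceeded by a constant factor. These
results are asymptotic, and we make no claim about moderate lengths. It remains
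open whether the exponent $H(1/4)$ can be reached with complexity $n^{1+o(1)}$,
and whether any polynomial-time decoder has a larger exponent.

\end{document}
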